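# Partial Smoothness Almost Everywhere, Subdifferentials and Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the local analysis of nonsmooth optimization rests on partial smoothness. The property is generic for semi-algebraic problems, but for a general convex function it can fail on a set of linear perturbations of positive measure. In this paper, we show that its second-order content holds for every convex function. At almost every point of the graph of the subdifferential, the function has a parabolic blow-up which is partly smooth relative to a quadric. This is an Alexandrov theorem at the kinks, and it yields identification to second order under non-vanishing dual errors. We also prove a uniform expansion of the subdifferential, valid in measure. As an application, the proximal stochastic gradient method for a randomly tilted strongly monotone problem is asymptotically normal for an arbitrary convex regularizer or constraint. No active manifold, non-degeneracy condition or definability is assumed.

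## 1 Introduction

Solutions of nonsmooth problems tend to lie on kinks, and in familiar examples the kinks form smooth manifolds. This observation led to identifiable surfaces [25], the $\mathcal{UV}$-decomposition [16] and partial smoothness [14, 17]. It was extended to set-valued operators in [18] and by Qin and Liang [21]. The latter study the union of the sets $x+\partial f(x)$ along the manifold, and use it to obtain identification when the dual vectors do not converge, as in stochastic gradient methods.

The same structure supports the limit theory of those methods. Asymptotic normality is classical for smooth problems [13, 20]. It was extended to smooth constraints by Duchi and Ruan [12], and to problems with an active manifold by Davis, Drusvyatskiy and Jiang [9].

All these extensions assume that the manifold exists. The usual justification is that it does for almost every tilt $f-\langle c,\cdot\rangle$ of a semi-algebraic function [5, 10]. For general convex functions this is false (Example 3.2), and the known substitutes are weaker.

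- The proximal operator is differentiable almost everywhere, which gives a generalized Hessian [19, 23]. This concerns subgradients near one fixed subgradient, whereas a non-vanishing error moves the dual vector across the whole subdifferential.
- Non-degeneracy is generic [11, 15], and Lebesgue measure disintegrates regularly along the subdifferentials [7].
- The kinks of codimension $k$ are covered by $C^2$-manifolds up to an $\mathcal H^{n-k}$-null set [1]. That null set can contain the solutions for a set of tilts of positive measure.

Decompositions of the graph and random tilts have also been used recently to find stationary points of general stochastic convex problems [2, 3].

**Contribution.** Let $f$ be any proper lower semi-continuous (l.s.c.) convex function on $\mathbb R^n$.

1. Theorem 3.4 shows that at almost every pair $\bar u\in\partial f(\bar x)$, the function is partly smooth to second order. The main point is that the generalized Hessian is an *affine* function of the subgradient along $\partial f(\bar x)$. Its slope is the curvature of the missing manifold.
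2. Proposition 4.1 gives identification of this manifold, to second order, without convergence of the dual vectors.
3. Theorem 4.2 expands the tangential part of all subgradients at the relevant scale, including those at points off the manifold.
4. Theorem 5.1 shows that the proximal stochastic gradient method is asymptotically equivalent to a linear recursion on the tangent space. This gives a central limit theorem, and averaged iterates whose covariance is arbitrarily close to the optimal expression of [9].

Results 1 and 2 hold for almost every tilt. In general we prove 3 and 4 only in measure with respect to the tilt.

**Paper organization.** Section 2 recalls the facts that we use. Section 3 proves partial smoothness almost everywhere, and Section 4 treats identifiability and the uniform expansion. Section 5 applies these results to stochastic approximation.

## 2 Notations and preliminaries

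We write $|E|$ for Lebesgue measure, $P_V$ for the orthogonal projector onto a subspace $V$, and $L^+$ for the pseudo-inverse of $L$. For a convex set, $\operatorname{ri}$, $\operatorname{Aff}$ and $\operatorname{Lin}$ denote its relative interior, affine hull and parallel subspace, and $\iota$ and $\sigma$ its indicator and support functions. Convergence in measure is always meant on bounded sets. For epi-convergence we follow [24].

### 2.1 Proximal operator and faces

Throughout, $f$ is proper, l.s.c. and convex, and
$$g=f+\tfrac12\|\cdot\|^2,\qquad \varphi=g^*,\qquad J=\nabla\varphi=\operatorname{prox}_f .$$
The map $(x,u)\mapsto z=x+u$ is a bijection from the graph of $\partial f$ onto $\mathbb R^n$, with $x=Jz$. "Almost every pair" refers to Lebesgue measure in $z$. The *face* of $z$ is the closed convex set
$$\mathcal F(z)=J^{-1}(Jz)=x+\partial f(x).$$
The derivative $L(z)=\nabla J(z)$ exists almost everywhere. It is symmetric, with $0\preceq L(z)\preceq \mathrm{Id}$.

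For a differentiable convex function $\psi$, let $D_\psi(y,z)=\psi(y)-\psi(z)-\langle\nabla\psi(z),y-z\rangle$, and put $D=D_\varphi$. The convex function $D(\cdot,z)$ depends only on $Jz$, vanishes exactly on $\mathcal F(z)$, and is affine on every face. Moreover,
$$\tfrac12\|Jy-Jz\|^2\le D(y,z)\le\tfrac12\|y-z\|^2,\qquad D(y,z)+D(z,y)=\langle Jy-Jz,y-z\rangle. \tag{2.1}$$

### 2.2 Generic properties of faces

We use two published results, applied to $g$ and $\varphi$ respectively.

**Lemma 2.1** ([11, Theorem 3.3]). *For almost every $z$, one has $z\in\operatorname{ri}\mathcal F(z)$.*

**Lemma 2.2** (Caravenna–Daneri [7]). *In the disintegration of Lebesgue measure along the faces, almost every conditional measure is equivalent to the volume of its face. Thus a Borel set $O$ is null if and only if, for almost every $z$, the set $O\cap\mathcal F(z)$ has zero volume in $\operatorname{Aff}\mathcal F(z)$.*

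Volume on a single point means counting measure.

## 3 Partial smoothness

### 3.1 Partly smooth functions

**Definition 3.1** ([17]). A convex function $f$ is *partly smooth* at $\bar x$ relative to a $C^2$-manifold $\mathcal M\ni\bar x$ if $\partial f(\bar x)\neq\emptyset$ and the following hold.

- **(Smoothness)** $f|_{\mathcal M}$ is $C^2$ near $\bar x$.
- **(Sharpness)** The normal space of $\mathcal M$ at $\bar x$ is $\operatorname{Lin}\partial f(\bar x)$.
- **(Continuity)** $\partial f|_{\mathcal M}$ is continuous at $\bar x$.

**Example 3.2.** Let $\vartheta\ge0$ be smooth on $\mathbb R$ with $|\vartheta''|\le1$, and let its zero set be a nowhere dense compact set $P$ of positive length. Put
$$f(x)=x_1^2+\sqrt{x_2^2+\vartheta(x_1)^2}=\sup_{a\ge0,\ a^2+b^2\le1}\big(x_1^2+a\vartheta(x_1)+bx_2\big).$$
This function is convex. Its subdifferential is $\{2x_1\}\times[-1,1]$ on $P\times\{0\}$, and a singleton elsewhere. At a point of $P\times\{0\}$, sharpness forces $\mathcal M$ to be a curve tangent to the first axis, and then continuity fails. The corresponding tilts fill $2P\times[-1,1]$, which has positive area.

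### 3.2 Partial smoothness to second order

Fix $\bar u\in\partial f(\bar x)$ and put
$$\bar z=\bar x+\bar u,\qquad \mathcal C=\partial f(\bar x)-\bar u,\qquad N=\operatorname{Lin}\partial f(\bar x).$$
For $t>0$, $w\in N^\perp$ and $v\in N$, define the parabolic blow-up
$$f_t(w,v)=t^{-2}\big[f(\bar x+tw+t^2v)-f(\bar x)-\langle\bar u,tw+t^2v\rangle\big].$$

**Definition 3.3.** The function $f$ is *partly smooth to second order* at $\bar x$ for $\bar u$ if $0\in\operatorname{ri}\mathcal C$ and, as $t\downarrow0$, the functions $f_t$ epi-converge to
$$f_0(w,v)=\iota_W(w)+\tfrac12\langle H(0)w,w\rangle+\sigma_{\mathcal C}\big(v-Q(w)\big). \tag{3.1}$$
Here $W\subset N^\perp$ is a subspace, and $H$ is an affine map from $N$ to the symmetric operators on $W$, positive semidefinite on $\mathcal C$. The quadratic map $Q:W\to N$ is given by
$$\langle q,Q(w)\rangle=\tfrac12\langle (H(0)-H(q))w,w\rangle .$$
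Operators on $W$ are extended by zero to $W^\perp$.

The limit $f_0$ is partly smooth at the origin relative to $\{w+Q(w):w\in W\}$.

**Theorem 3.4** (Partial smoothness almost everywhere). *Every proper l.s.c. convex function $f$ is partly smooth to second order at almost every pair $(\bar x,\bar u)$.*

*Consequently, let $B:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. For almost every $c$, the property holds at every solution of $c\in\partial f(\bar x)+B(\bar x)$, for $\bar u=c-B(\bar x)$.*

**Remark 3.5.**

- The second statement covers the primal–dual and variational inequality operators considered in [21].
- Non-degeneracy and differentiability of $J$ do not imply (3.1). For $f=x_1^2+\sqrt{x_2^2+x_1^4}$ and $\bar x=\bar u=0$, the map $J$ is differentiable on all of $\operatorname{ri}\mathcal F(0)$. Yet $f_t=f$, and the generalized Hessian $2+2\sqrt{1-q^2}$ is not affine in $q$.
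- The inclusion $W\subset N^\perp$ can be strict on a set of positive measure, for instance when $n=1$ and $f'$ is continuous, increasing and singular. In the directions of $N^\perp\cap W^\perp$, the function has infinite curvature but no kink. These directions are the main difficulty below.

We work with a dual form of the definition. Put $S(q)=H(q)+P_W$. The conjugate of $g_t=f_t+\frac12\|w\|^2+\frac12t^2\|v\|^2$ is
$$\varphi_t(p,q)=t^{-2}D(\bar z+q+tp,\bar z),\qquad (p,q)\in N^\perp\times N .$$
The function
$$g_0=f_0+\tfrac12\|w\|^2=\iota_W(w)+\sup_{q\in\mathcal C}\big\{\langle q,v\rangle+\tfrac12\langle S(q)w,w\rangle\big\}$$
is proper, l.s.c. and convex. Substituting $v=Q(w)+v'$ shows that its conjugate is
$$\varphi_0(p,q)=\iota_{\mathcal C}(q)+\tfrac12\langle S(q)^+p,p\rangle. \tag{3.2}$$
Conjugation preserves epi-convergence [24, Theorem 11.34]. Hence $f_t$ epi-converges to $f_0$ if and only if $\varphi_t$ epi-converges to $\varphi_0$. Since $\operatorname{dom}\varphi_0$ has nonempty interior, this is equivalent to pointwise convergence on a dense set [24, Theorem 7.17].

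### 3.3 Taylor expansion on sections

A section $\{y:D(y,z)\le h\}$ may be much longer than $\sqrt h$, so the usual Taylor remainder $o(\|y-z\|)$ is too weak on it. We improve the remainder to $o(\sqrt h)$ for most pairs of nearby points.

Let $\psi$ be convex with Lipschitz gradient, $\Omega$ an open ball, and $h>0$. For $z\in\Omega$, let $V_z=D_\psi(\cdot,z)/h$. Let $\nu_z$ be the probability measure on $\Omega$ with density proportional to $e^{-V_z}$, and let $m(z)$ be its barycenter. In terms of the log-Laplace transform
$$\Lambda(x)=h\log\int_\Omega e^{(\langle x,y\rangle-\psi(y))/h}\,dy,$$
we have $m=\nabla\Lambda\circ\nabla\psi$. So $m$ is Lipschitz, and almost everywhere
$$\kappa(z):=\operatorname{div}m(z)=h^{-1}\operatorname{tr}\big(\operatorname{Cov}(\nu_z)\nabla^2\psi(z)\big)\ge0 .$$

Since $V_z$ is convex and nonnegative, a change of variables gives
$$\int\chi\,d\nu_z\ge\lambda^ne^{-V_z(a)}\int\chi\big(a+\lambda(y-a)\big)\,\nu_z(dy) \tag{3.3}$$
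for all $\chi\ge0$, $a\in\Omega$ and $\lambda\in\,]0,1]$. Similarly, $V_z(\frac{y+z}2)\le\frac12V_z(y)$ gives
$$\int e^{V_z/2}\,d\nu_z\le2^n. \tag{3.4}$$

**Lemma 3.6.** *One has $\int_\Omega\kappa\le n|\Omega|$. For almost every $z\in\Omega$, the bound*
$$\langle\nabla^2\psi(z)(y-z),y-z\rangle\le2^{n+6}h\,\kappa(z)$$
*holds for $y=m(z)$ and for all $y\in\Omega$ with $V_z(y)\le1$.*

*Proof.* The map $m$ takes values in $\Omega$. Applying the divergence theorem to $m$ minus the center of $\Omega$ gives the first claim.

Suppose $V_z(a)\le1$. Apply (3.3) with $\lambda=\frac12$ and $\chi=\langle e,\cdot-m(z)\rangle^2$, for arbitrary $e\in\mathbb R^n$. This gives
$$(a-m(z))(a-m(z))^\top\preceq2^{n+4}\operatorname{Cov}(\nu_z).$$
Use this for $a=z$ and $a=y$, and take the trace against $\nabla^2\psi(z)$. ∎

To turn this bound into an expansion, we subtract almost all of the curvature of $g$ and apply the lemma to what remains.

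**Proposition 3.7.** *Let $\Omega$ be a ball and $\varepsilon>0$. There is a countable Borel partition of $\Omega$ with the following property. For every $h>0$ there is a Borel set $\Omega_h\subset\Omega$, with $|\Omega\setminus\Omega_h|\le\varepsilon$, such that*
$$\|Jz'-Jz-L(z)(z'-z)\|\le\varepsilon\sqrt h$$
*whenever $z\in\Omega_h$, the point $z'$ lies in the cell of $z$, and $D(z',z)\le h$.*

*Proof.* Fix $\eta\in\,]0,1[$. Up to a null set, split $\Omega$ into countably many Borel sets $E$ of positive measure, each with a matrix $L_*\succeq0$ and a number $\rho>0$ such that $\operatorname{diam}E\le\eta\rho$ and
$$\|L(z)-L_*\|\le\tfrac\eta2,\qquad D(z+k,z)\le\tfrac12\langle(L_*+\eta\mathrm{Id})k,k\rangle\qquad(z\in E,\ \|k\|\le\rho).$$
Fix one such $E$, and put $M_i=(L_*+i\eta\mathrm{Id})^{-1}$ for $i=1,2$. For $z,z'\in E$, write $x=Jz$, $x'=Jz'$ and $e=x'-x$.

**Subtracting the curvature.** The vector $k=M_1e$ has norm at most $\rho$. Inserting it in $g(x')\ge\langle x',z+k\rangle-\varphi(z+k)$ gives
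$$g(x')\ge g(x)+\langle z,e\rangle+\tfrac12\langle M_1e,e\rangle. \tag{3.5}$$
Define
$$\hat g(y)=\sup_{z\in E}\Big\{g(Jz)+\langle z,y-Jz\rangle+\tfrac12\langle M_1(y-Jz),y-Jz\rangle\Big\}-\tfrac12\langle M_2y,y\rangle .$$
This function is finite, and it is strongly convex because $M_1\succ M_2$. So $\psi=\hat g^*$ has a Lipschitz gradient.

By (3.5), the supremum at $y=Jz$ is attained by $z$. Writing $\Theta=\mathrm{Id}-M_2J$, we obtain on $E$
$$\nabla\psi(\Theta z)=Jz,\qquad 0\le D_\psi(\Theta z',\Theta z)=D(z',z)-\tfrac12\langle M_2e,e\rangle. \tag{3.6}$$
In particular, $\Theta|_E$ has the Lipschitz inverse $\mathrm{Id}+M_2\nabla\psi$.

Put $T=M_2^{-1}-L(z)$. Then $\frac32\eta\,\mathrm{Id}\preceq T\preceq\frac52\eta\,\mathrm{Id}$ and $\nabla\Theta=M_2T$. Hence the Jacobian of $\Theta$ varies on $E$ by a factor of at most $2^n$. Differentiating the first identity of (3.6) at density points gives, for almost every $z\in E$,
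$$\nabla^2\psi(\Theta z)=LT^{-1}M_2^{-1}=L+LT^{-1}L\succeq L^2/(3\eta). \tag{3.7}$$

**The partition.** Cover almost all of $\Theta(E)$ by disjoint open balls of total volume at most $2|\Theta(E)|$. Their preimages in $E$ are the cells. All the discarded null sets form one further cell, which is excluded from $\Omega_h$.

Given $h$, apply Lemma 3.6 to $\psi$ on each ball. The set of $z\in E$ with $\kappa(\Theta z)>\eta^{-1/2}$ has measure at most $2^{n+1}n\sqrt\eta\,|E|$. For almost every other $z$, and every $z'$ in its cell with $D(z',z)\le h$, relations (3.6) and (3.7) give
$$\|L(\Theta z'-\Theta z)\|^2\le3\cdot2^{n+6}\sqrt\eta\,h .$$
Since $T\preceq M_2^{-1}$, relation (3.6) also gives $\|TM_2e\|^2\le3\eta\langle M_2e,e\rangle\le6\eta h$. Finally,
$$L(z'-z)-e=L(\Theta z'-\Theta z)-TM_2e .$$
It remains to choose $\eta$ small in terms of $n$, $|\Omega|$ and $\varepsilon$. ∎

### 3.4 Proof of Theorem 3.4

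Let $G_0$ be a Borel set of full measure on which $L(z)$ exists and $z\in\operatorname{ri}\mathcal F(z)$.

**Step 1: continuity along a face.** Let $z,z'\in G_0$ lie in one face $\mathcal F$. Write $z'=\lambda z+(1-\lambda)z''$ with $z''\in\mathcal F$ and $\lambda>0$. By convexity, $D(z'+\lambda k,z)\le\lambda D(z+k,z)$ for all $k$. Hence
$$\lambda L(z')\preceq L(z).$$
On a compact subset of $\operatorname{ri}\mathcal F$, the number $\lambda$ can be chosen bounded away from $0$, and uniformly close to $1$ for nearby points. Exchanging $z$ and $z'$, we see that $L$ has a constant range $W$ on $G_0\cap\mathcal F$, and that $L^+$ is uniformly continuous on the points of $G_0$ in such a compact set. Also $W\perp\operatorname{Lin}\mathcal F$, because $J$ is constant on $\mathcal F$.

**Step 2: $L^+$ is affine along segments.** Let $(a_j)$ be dense in $\mathbb R^n$, and let $\pi_j(z)$ be the projection of $a_j$ onto $\mathcal F(z)$. These maps are Borel and constant on faces, and their values are dense in each face. Fix $j$ and put
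$$\Phi_s(z)=(1-s)z+s\pi_j(z).$$
For $s\in[0,1[$, this map acts on each face as a homothety. By Lemma 2.2, preimages of null sets under $\Phi_s$ are null.

Fix a ball, a number $\delta>0$ and a unit vector $p$. Let $E$ be the set of $z$ in the ball with $\Phi_{-\delta}(z)\in\mathcal F(z)$. As $\delta\downarrow0$, these sets cover the points of $G_0$ in the ball.

If $z$ and $z+tp$ belong to $E$, then $s\mapsto D(\Phi_s(z+tp),z)$ is affine and nonnegative on $[-\delta,1]$. Its value at $0$ is at most $t^2/2$. Therefore
$$D\big(\Phi_s(z+tp),\Phi_s(z)\big)\le h:=(1+1/\delta)t^2\qquad(0\le s\le1).$$

Fix $s\in\,]0,1[$, and apply Proposition 3.7 on a ball containing $\Phi_s(E)$. By continuity of translations in $L^1$, the points $z$ and $z+tp$ lie in the same set $E\cap\Phi_s^{-1}(\text{cell})$, except for a set of $z\in E$ whose measure tends to $0$ with $t$. By absolute continuity, the set of $z\in E$ with $\Phi_s(z)\notin\Omega_h$ has small measure when $\varepsilon$ is small, uniformly in $h$. Consequently,
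$$t^{-1}\big[J(z+tp)-Jz-L(\Phi_sz)\big(\Phi_s(z+tp)-\Phi_sz\big)\big]\to0\quad\text{in measure on }E.$$
Multiplying by $L^+(\Phi_sz)$ and using Step 1, we get
$$t^{-1}P_W\big(\Phi_s(z+tp)-\Phi_sz\big)\to L^+(\Phi_sz)L(z)p\quad\text{in measure on }E.$$
The left side is affine in $s$, and equals $L^+(z)L(z)p$ at $s=0$. Let $p$ run through a basis. We obtain a Borel set $G_1\subset G_0$ of full measure such that, for $z\in G_1$ and every $j$, the points $\Phi_s(z)$ with rational $s\in[0,1[$ lie in $G_0$, and $L^+(\Phi_sz)$ is affine in $s$.

**Step 3: the blow-up.** By Lemma 2.2, almost every $\bar z$ belongs to $G_1$ and has $G_1$ dense in $\mathcal F(\bar z)$. By Step 1, $L^+$ then extends continuously from $G_0\cap\mathcal F(\bar z)$ to $\operatorname{ri}\mathcal F(\bar z)$. By Step 2, the extension is affine on a dense family of segments, so it is affine. Write it as $\bar z+q\mapsto S(q)$. Since $L\preceq\mathrm{Id}$, the map $H=S-P_W$ is positive semidefinite on $\mathcal C$.

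If $q\in\mathcal C$ and $\bar z+q\in G_0$, Taylor's formula gives $\varphi_t(p,q)\to\frac12\langle S(q)^+p,p\rangle$. If $q\notin\mathcal C$, then $D(\bar z+q,\bar z)>0$ and $\varphi_t(p,q)\to\infty$. Thus $\varphi_t\to\varphi_0$ on a dense set, which proves the first statement.

The exceptional tilts lie in the image of a null set under the locally Lipschitz map $z\mapsto z-Jz+B(Jz)$. This proves the second statement. ∎

## 4 Identifiability

### 4.1 Identification under non-vanishing error

The next result is a counterpart of the identification theorem of [21]. By Theorem 3.4, it applies to every convex function at almost every pair.

**Proposition 4.1.** *Let $f$ be partly smooth to second order at $\bar x$ for $\bar u$.*

*(i) Put $w=S(q)^+p$ and $e=J(\bar z+q+tp)-\bar x$. Uniformly for $(p,q)$ in compact subsets of $N^\perp\times\operatorname{ri}\mathcal C$,*
$$P_{N^\perp}e=tw+o(t),\qquad P_Ne=t^2Q(w)+o(t^2).$$
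*In particular, $L(\bar z+q)=S(q)^+$ for every $q\in\operatorname{ri}\mathcal C$.*

*(ii) Let $\mathcal M=\{\bar x+w+Q(P_Ww):w\in N^\perp\}$. Suppose that $x_k\to\bar x$, and that $u_k\in\partial f(x_k)$ is bounded with all its cluster points in $\operatorname{ri}\partial f(\bar x)$. Then*
$$\operatorname{dist}(x_k,\mathcal M)=o(t_k^2),\qquad t_k=\|x_k-\bar x\|+\operatorname{dist}\big(u_k,\operatorname{Aff}\partial f(\bar x)\big).$$

*Proof.* The differentiable convex functions $\varphi_t$ converge to $\varphi_0$ on $N^\perp\times\operatorname{ri}\mathcal C$. Their gradients therefore converge locally uniformly [22, Theorem 25.7]. Now $\nabla\varphi_t=(t^{-1}P_{N^\perp}e,\,t^{-2}P_Ne)$ and $\nabla\varphi_0=(w,Q(w))$, which gives (i).

For (ii), write $x_k+u_k=\bar z+q_k+t_kp_k$ with $q_k\in N$, $p_k\in N^\perp$ and $\|p_k\|\le1$. Then apply (i). ∎

### 4.2 Uniform expansion of the subdifferential

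Stochastic iterates need not satisfy the hypotheses of Proposition 4.1. Their dual vectors can reach the relative boundary, and can move by much more than $t$ in the directions of $N^\perp\cap W^\perp$. We need an expansion that covers such points.

Let $f$ be partly smooth to second order at $\bar x$ for $\bar u$. For $u\in\partial f(x)$, put $e=x-\bar x$ and $r=u-\bar u$, and define
$$\mathcal E_t(e,r)=1+\|r\|^2+t^{-2}\langle e,e+r\rangle,\qquad d(e,r)=\|P_{W^\perp}e\|+\|P_Wr-H(P_Nr)e\|,$$
$$\varrho_{t,R}(\bar z)=t^{-1}\sup\{d(e,r):\mathcal E_t(e,r)<R\}.$$
The objects $N$, $W$ and $H$ depend measurably on $\bar z$, being determined by $L$ and the maps $\pi_j$. The supremum can be taken over a countable set, so $\varrho_{t,R}$ is measurable.

**Theorem 4.2** (Uniform expansion). *For every $R>1$, one has $\varrho_{t,R}\to0$ in measure as $t\downarrow0$. The convergence holds pointwise wherever $W=N^\perp$.*

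The second term of $d$ compares the component of $r$ tangent to the quadric with $H(0)e$. So the theorem is an asymptotic form of the continuity of the tangential projection that is assumed in [21].

The proof uses two more properties of the measures $\nu_z$, now with $\psi=\varphi$. The first says that sampling from sections does not concentrate on small sets. The second says that most points lie deep inside their own section.

**Lemma 4.3.** *Let $h>0$.*

*(i) For every Borel set $O$ and every $s\in\,]0,1[$,*
$$\int_\Omega\nu_z(O)\,dz\le(1-s)^{-n}|O|+(1-s^n)|\Omega| .$$

*(ii) Put $\theta(z)=-\inf_e\log\int e^{\langle e,y-z\rangle}\nu_z(dy)$. There is a constant $C_n$, depending only on $n$, such that $|\{\theta>K\}|\le C_n|\Omega|/K$ for all $K\ge C_n$.*

*Proof.* (i) We use the Gumbel-max representation of Gibbs distributions. Approximation by finitely many targets also appears in [7].

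Let $y_i$ be the points of a fine lattice in $\Omega$, and let $G_i$ be independent standard Gumbel variables. Let $i(z)$ be the least index maximizing $\langle Jz,y_i\rangle-\varphi(y_i)+hG_i$. Then $\mathbb P(i(z)=i)$ is proportional to $e^{-V_z(y_i)}$.

The map $z\mapsto(1-s)z+sy_{i(z)}$ is injective. Indeed, $\langle y_{i(z)}-y_{i(z')},Jz-Jz'\rangle\ge0$, so equal images force $\langle z-z',Jz-Jz'\rangle\le0$. Then $Jz=Jz'$, hence $i(z)=i(z')$ and $z=z'$.

This map is piecewise a homothety, so the preimage of $O$ has measure at most $(1-s)^{-n}|O|$. Average over the $G_i$ and refine the lattice. For open $O$, Fatou's lemma gives
$$\int_\Omega\nu_z\{y:z+s(y-z)\in O\}\,dz\le(1-s)^{-n}|O| .$$
Outer regularity extends this to Borel sets. Now apply (3.3) with $a=z$, $\lambda=s$ and $\chi=1-\mathbf 1_O$.

(ii) As for the entropic barrier [6], $\nabla\Lambda$ is a diffeomorphism from $\mathbb R^n$ onto $\Omega$; see [4, Chapter 9]. Hence
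$$h\theta(z)=\Lambda^*(z)+\Lambda(Jz)-\langle z,Jz\rangle$$
is locally Lipschitz on $\Omega$. The infimum defining $\theta$ is attained at $e(z)=(\nabla\Lambda^*(z)-Jz)/h$.

Put $\omega=\langle e(z),z-m(z)\rangle$, which is nonnegative by monotonicity of $\nabla\Lambda^*$. By (3.3) with $a=z$ and Jensen's inequality, $e^{-\theta}\ge\lambda^ne^{-\lambda\omega}$. Taking $\lambda=1/(1+\omega)$ gives $\theta\le1+n\log(1+\omega)$. Thus $\omega\ge\theta^2$ once $\theta$ exceeds a constant depending on $n$.

Almost everywhere, $\nabla\theta=e(z)+L(m-z)/h$. Lemma 3.6 therefore gives
$$\langle\nabla\theta,m-z\rangle\le-\omega+2^{n+4}\kappa .$$
For large $K$ it follows that
$$\operatorname{div}\big[(1-K/\theta)_+(m-z)\big]\le-K\,\mathbf 1_{\{\theta>K\}}+(2^{n+4}+1)\kappa .$$
The field in brackets is bounded by $\operatorname{diam}\Omega$, so its flux out of any smaller concentric ball is at least $-2n|\Omega|$. Integrating and using $\int_\Omega\kappa\le n|\Omega|$ proves the claim. ∎

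*Proof of Theorem 4.2.* With $N$, $W$ and $S$ attached to $z$, put
$$\operatorname{err}(y,z)=\|P_{W^\perp}(Jy-Jz)\|+\big\|P_W(y-z)-S(P_N(y-z))(Jy-Jz)\big\| .$$
For $z'=z+e+r$, the quantity $\operatorname{err}(z',z)$ differs from $d(e,r)$ by $O(\|e\|^2)$. If $t\le1$ and $\mathcal E_t<R$, then
$$\langle z'-z,Jz'-Jz\rangle\le h:=Rt^2,\qquad\|z'-z\|\le\sqrt{2R}. \tag{4.1}$$
So we must show that $\operatorname{err}(z',z)=o(\sqrt h)$, uniformly under (4.1). Let $z$ range over a bounded set, and choose $\Omega$ containing all the corresponding points $z'$.

**Step 1: most points of the section.** Let $Z$ be uniform on $\Omega$, let $Y$ have conditional law $\nu_Z$, and put $Y^\circ=Z+P_N(Y-Z)$. We claim that
$$\operatorname{err}(Y,Z)/\sqrt h\to0\quad\text{in probability as }h\downarrow0. \tag{4.2}$$

Write $\mathcal F_\Omega=\mathcal F(Z)\cap\Omega$ and $k=\dim N$. By (3.4), $D(Y,Z)/h$ is bounded in probability. By compactness, $\operatorname{dist}(Y,\mathcal F_\Omega)$ and $\|Y-Y^\circ\|$ therefore tend to $0$ in probability.

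Let $\rho$ be the conditional density of $Y^\circ$ on $\operatorname{Aff}\mathcal F(Z)$. For $a\in\mathcal F_\Omega$, the homothety with center $a$ and ratio $\frac12$ does not increase $V_Z$. Hence $\rho(\frac{a+y}2)\ge2^{k-n}\rho(y)$. Integrating over $a$ gives
$$\rho\le2^n/\operatorname{vol}_k(\mathcal F_\Omega).$$
It follows that $Y^\circ\in\operatorname{ri}\mathcal F_\Omega$ with probability tending to one. On that event, the law of $Y^\circ$ is at most $2^n$ times the law of a uniform point of $\mathcal F_\Omega$. The latter law does not depend on $h$, and it is absolutely continuous by Lemma 2.2. The laws of $Y$ are absolutely continuous uniformly in $h$, by Lemma 4.3(i).

Take the partition of Proposition 3.7. Choose finitely many compact subsets of distinct cells which cover $\Omega$ up to measure $\varepsilon$. They are at positive distance from each other. Consider the event that

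- $Y$ and $Y^\circ$ lie in the same cell,
- $Y^\circ\in\Omega_{h/\varepsilon}\cap\operatorname{ri}\mathcal F(Z)$, and
- $D(Y,Y^\circ)\le h/\varepsilon$.

By the preceding facts, its probability tends to one when $h\to0$ and then $\varepsilon\to0$. On this event,
$$\|JY-JZ-L(Y^\circ)(Y-Y^\circ)\|\le\sqrt{\varepsilon h}.$$
By Proposition 4.1(i), $L(Y^\circ)$ has range $W$ and pseudo-inverse $S(P_N(Y-Z))$. The norm of the latter is bounded by a finite function of $Z$. This proves (4.2).

**Step 2: all points of the section.** Fix a large $K$. Outside a set of measure $O(1/K)$, we have $\kappa(z)\le K$ and $\theta(z)\le K$. Take such a $z$, and any $z'$ satisfying (4.1). Put $l(y)=\langle Jz'-Jz,y-z\rangle/h$. The three-point identity for $D$ gives
$$0\le D(y,z')/h\le V_z(y)+1-l(y).$$
By (3.4), $\int e^{l/2}d\nu_z\le2^{n+1}$. The bound on $\theta$ gives $\int e^{l/4}d\nu_z\ge e^{-K}$. The Paley–Zygmund inequality now yields
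$$\nu_z\{l\ge-4K-4\}\ge2^{-n-3}e^{-2K}.$$
Using (3.4) again, we find $K_1\ge1$ and $c_1>0$, depending only on $n$ and $K$, such that
$$\mathcal A=\{a\in\Omega: V_z(a)\le K_1,\ D(a,z')\le K_1h\}\quad\text{satisfies}\quad\nu_z(\mathcal A)\ge c_1 .$$

Fix $\delta\in\,]0,1[$. By (3.3), the set $z'+\delta(\mathcal A-z')$ has $\nu_z$-measure at least $c_1\delta^n/3$. By (4.2), the set $\{y:\operatorname{err}(y,z)>\delta\sqrt h\}$ has smaller $\nu_z$-measure, except for a set of $z$ whose measure tends to $0$ with $h$. This exceptional set does not depend on $z'$.

Hence some $y=z'+\delta(a-z')$ with $a\in\mathcal A$ satisfies $\operatorname{err}(y,z)\le\delta\sqrt h$. For this point,
$$\|Jy-Jz'\|^2\le2\delta K_1h,\qquad\|y-z'\|\le\delta\operatorname{diam}\Omega,\qquad\|P_W(y-z')\|\le C(z,K)\,\delta\sqrt h .$$
The first bound follows from (2.1) and convexity of $D(\cdot,z')$. The third follows from Lemma 3.6, applied to $z'$ and to $z+(a-z)/K_1$. Since $S$ is affine and $\|Jz'-Jz\|\le\sqrt h$, we obtain
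$$\operatorname{err}(z',z)\le C(z,K)\sqrt{\delta h},$$
with a finite constant independent of $z'$, $\delta$ and $h$. Letting $h\to0$, then $\delta\to0$, then $K\to\infty$ proves convergence in measure.

**Step 3: the case $W=N^\perp$.** Let $t\to0$ and let $z'$ satisfy (4.1). Write $z'-z=tp+q$ and $Jz'-Jz=tw+t^2v$. Then $\|q\|\le\sqrt{2R}$ and
$$g_t(w,v)+\varphi_t(p,q)=\langle w,p\rangle+\langle v,q\rangle\le R .$$
Both functions are nonnegative, convex and zero at the origin. The sets $\{g_0\le R\}$ and $\{\varphi_0\le R,\ \|q\|\le\sqrt{2R}\}$ are bounded, because $0\in\operatorname{ri}\mathcal C$ and $W=N^\perp$. Hence $(w,v,p,q)$ stays bounded, since otherwise epi-convergence would put a ray in one of these sets.

Every cluster point satisfies the Fenchel equality for $g_0$ and $\varphi_0$. By (3.2), it satisfies $p=S(q)w$. Thus $\operatorname{err}(z',z)=o(t)$. ∎

The following bound controls the pairs with large $\mathcal E_t$.

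**Lemma 4.4.** *Suppose that $t\le1$, $R>4$, $R_0\ge1$ and $\varrho_{t,R}(\bar z)\le1$. Then every pair with $\|e\|\le R_0t$ satisfies*
$$d(e,r)\le t\big(\varrho_{t,R}(\bar z)+CR_0R^{-1/4}\big)\,\mathcal E_t(e,r),$$
*where $C$ depends only on $H$.*

*Proof.* We may assume $\mathcal E=\mathcal E_t(e,r)\ge R$. Since $\|e+r\|^2\le2\mathcal E$, the number $\lambda$ defined by
$$1/\lambda=1+\|e+r\|+\mathcal E/\sqrt R$$
satisfies $1/\lambda\le4\mathcal E/\sqrt R$.

Let $(e',r')$ be the pair with $e'+r'=\lambda(e+r)$. Monotonicity of $J$ along the segment gives
$$\langle e',e'+r'\rangle\le\lambda\langle e,e+r\rangle\le\sqrt R\,t^2 .$$
Also $\|r'\|\le1$. Hence $\mathcal E_t(e',r')<R$ and $\|e'\|\le R^{1/4}t$, so that $\|P_W(e'+r')\|\le CR^{1/4}t$. Dividing by $\lambda$ gives $\|P_W(e+r)\|\le CR^{-1/4}t\mathcal E$.

The remaining terms of $d$ are at most $C(1+\|r\|)\|e\|\le CR_0R^{-1/2}t\mathcal E$. ∎

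## 5 Applications

### 5.1 Proximal stochastic gradient method

Consider the inclusion
$$c\in\partial f(x)+B(x),\qquad B(x)=\mathbb E\,b(x,\omega).$$
Given a fixed $x_1$ and i.i.d. samples $\omega_k$, the proximal stochastic gradient iteration is
$$x_{k+1}=\operatorname{prox}_{\alpha_kf}\big(x_k-\alpha_k(b(x_k,\omega_k)-c)\big). \tag{5.1}$$
We impose nothing further on $f$, and we assume the following.

- **(A.1)** $B$ is differentiable and $\mu$-strongly monotone, with $\mu>0$.
- **(A.2)** $\mathbb E\|b(0,\omega)\|^2<\infty$ and $\mathbb E\|b(x,\omega)-b(x',\omega)\|^2\le\ell^2\|x-x'\|^2$.
- **(A.3)** $\alpha_k=\gamma k^{-a}$ with $\gamma>0$ and $a\in\,]0,1]$. Put $\beta=0$ if $a<1$ and $\beta=1/\gamma$ if $a=1$. Then $\beta<2\mu$.

Let $\bar x$ be the unique solution and $\bar u=c-B(\bar x)$. For almost every $c$, Theorem 3.4 provides $W$ and $H$. Put
$$A=H(0)+P_W\nabla B(\bar x)P_W,\qquad \xi_k=B(\bar x)-b(\bar x,\omega_k),\qquad\Sigma=\operatorname{Cov}(P_W\xi_1).$$
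We regard $A$ and $\Sigma$ as operators on $W$, where $\langle Aw,w\rangle\ge\mu\|w\|^2$. Define the linear recursion
$$y_1=0,\qquad y_{k+1}=y_k-\alpha_kAy_k+\alpha_kP_W\xi_k .$$

**Theorem 5.1.** *Assume (A.1)–(A.3). The following limits hold in measure with respect to $c$. They also hold pointwise for almost every $c$ with $W=N^\perp$. Convergence in law is measured in the bounded Lipschitz metric.*

*(i) $\alpha_k^{-1/2}\,\mathbb E\|x_k-\bar x-y_k\|\to0$.*

*(ii) The law of $\alpha_k^{-1/2}(x_k-\bar x)$ converges to the Gaussian law $\mathcal N(0,\Gamma)$ on $W$, where*
$$A\Gamma+\Gamma A^\top-\beta\Gamma=\Sigma .$$

*(iii) If $a=1$ and $\gamma\mu>1$, the law of $k^{-1/2}\sum_{j\le k}(x_j-\bar x)$ converges to a centered Gaussian law. Its covariance tends to $A^{-1}\Sigma A^{-\top}$ as $\gamma\to\infty$.*

**Remark 5.2.** In particular, if $c$ is drawn from any density independently of the samples, the rescaled error converges in law to the corresponding mixture of Gaussians. The operator $A^{-1}P_W$ is the derivative of $c\mapsto\bar x$. So the limiting covariance in (iii) is the expression proved optimal in [9] in the presence of an active manifold.

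### 5.2 Proof of Theorem 5.1

The map $c\mapsto\bar z$ is continuous and has a Lipschitz inverse. So Theorem 4.2 also holds in measure with respect to $c$. Put $t=\sqrt{\alpha_k}$. By the subsequence criterion, it suffices to prove (i) for a fixed $c$, along a sequence of indices $k$ on which $\varrho_{t,R}(\bar z)\to0$ for every $R$. Constants may depend on $c$. We write $O_P$ and $o_P$ for orders in probability.

**Step 1: energy estimates.** Put
$$e_j=x_j-\bar x,\qquad s_j=B(x_j)-B(\bar x),\qquad\zeta_j=B(x_j)-b(x_j,\omega_j).$$
Then (5.1) reads
$$e_{j+1}=e_j+\alpha_j\dot e_j,\qquad\dot e_j=\zeta_j-s_j-r_{j+1},\qquad\bar u+r_{j+1}\in\partial f(x_{j+1}). \tag{5.2}$$
We have $\|s_j\|\le\ell\|e_j\|$. The variables $\zeta_j-\xi_j$ are martingale differences with conditional second moment at most $\ell^2\|e_j\|^2$. Squaring (5.2) gives
$$\|e_{j+1}\|^2+2\alpha_j\langle r_{j+1},e_{j+1}\rangle+\alpha_j^2\|r_{j+1}\|^2\le(1-2\mu\alpha_j)\|e_j\|^2+U_j, \tag{5.3}$$
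where $U_j=2\alpha_j\langle e_j,\zeta_j\rangle+\alpha_j^2\|\zeta_j-s_j\|^2$. Chung's lemma [8] yields $\mathbb E\|e_j\|^2\le C\alpha_j$. In the same way, $\mathbb E\|y_j\|^2\le C\alpha_j$.

Fix $\tau>0$, and let $k_0$ be the largest index with $\sum_{k_0\le j<k}\alpha_j\ge\tau$. Then $\alpha_{k_0}/t^2\to e^{\beta\tau}$. In Steps 1 to 3, sums and maxima range over this window.

Let $U^*$ be the largest absolute value of a sum of consecutive $U_j$. Split $\zeta_j=\xi_j+(\zeta_j-\xi_j)$ in the first term of $U_j$. Doob's inequality for the part containing $\xi_j$, and first moments for the other terms, give
$$\mathbb EU^*\le C(\sqrt\tau+\tau)\,\alpha_{k_0}, \tag{5.4}$$
with $C$ independent of $\tau$. Summing (5.3), we obtain
$$\max\|e_j\|=O_P(t),\qquad\sum\alpha_j\big(\mathcal E_t(e_{j+1},r_{j+1})+\|\dot e_j\|^2\big)=O_P(1). \tag{5.5}$$
Apply Lemma 4.4, and let $k\to\infty$, then $R\to\infty$, then $R_0\to\infty$. This gives
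$$\sum\alpha_j\,d(e_{j+1},r_{j+1})=o_P(t). \tag{5.6}$$

**Step 2: the tangential component.** Let $H'(r)=H(P_Nr)-H(0)$, which is linear in $r$. By (5.2),
$$P_We_{j+1}=(\mathrm{Id}-\alpha_jA)P_We_j+\alpha_jP_W\xi_j-\alpha_j\varepsilon_j, \tag{5.7}$$
where
$$\begin{aligned}\varepsilon_j={}&\big[P_Wr_{j+1}-H(P_Nr_{j+1})e_{j+1}\big]+\alpha_jH(P_Nr_{j+1})\dot e_j\\&+P_W\big[s_j-\nabla B(\bar x)P_We_j\big]-P_W(\zeta_j-\xi_j)+H'(r_{j+1})e_j .\end{aligned}$$
We claim that the partial sums of $\alpha_j\varepsilon_j$ are uniformly $o_P(t)$.

The first term is covered by (5.6), and the second contributes $O_P(t^2)$ by (5.5). The third is at most
$$o(\|e_j\|)+C\,d(e_{j+1},r_{j+1})+C\alpha_j\|\dot e_j\|,$$
so it contributes $o_P(t)$. The fourth gives a martingale of size $O_P(t^2)$.

The last term is of order $t$, and it averages out because $H'$ is linear. By (5.2),
$$\begin{aligned}\alpha_jH'(r_{j+1})e_j={}&\alpha_jH'(\xi_j)e_j+\alpha_jH'(\zeta_j-\xi_j-s_j)e_j\\&+\big[H'(e_j)e_j-H'(e_{j+1})e_{j+1}\big]+\alpha_jH'(e_{j+1})\dot e_j .\end{aligned}$$
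The first three terms on the right have partial sums $O_P(t^2)$. This follows from Doob's inequality, a first moment bound and telescoping, respectively.

For the fourth, $0\in\operatorname{ri}\mathcal C$ and monotonicity of $\partial f$ give $\|P_Ne\|\le C\langle r,e\rangle$. Hence, by (5.5),
$$\sum\alpha_j\|P_Ne_{j+1}\|^2\le C\max\|e_j\|\sum\alpha_j\langle r_{j+1},e_{j+1}\rangle=O_P(t^3).$$
By Cauchy–Schwarz, the fourth term contributes $O_P(t^{3/2})$. The claim follows.

Subtract the recursion for $y_j$ from (5.7), and sum by parts. We get
$$\|P_We_k-y_k\|\le(e^{-\mu\tau}+o(1))\,\|P_We_{k_0}-y_{k_0}\|+o_P(t).$$
For large $k$, the first term on the right has expectation at most $Ce^{-(\mu-\beta/2)\tau}t$, with $C$ independent of $\tau$. Letting $\tau\to\infty$ gives $P_We_k-y_k=o_P(t)$.

**Step 3: the remaining component.** Now take $\tau\le1$. By (5.6), the window contains a random index $j$ with $\|P_{W^\perp}e_j\|=o_P(t)$. By (5.3),
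$$\|P_{W^\perp}e_k\|^2\le\|P_{W^\perp}e_j\|^2+U^*+2\max_i\|e_i\|\,\|P_W(e_k-e_j)\| .$$
By (5.7) and Doob's inequality, $\max_j\|P_W(e_k-e_j)\|$ is at most $o_P(t)$ plus a variable with expectation $O(\sqrt\tau\,t)$. The bound on $\max\|e_i\|$ in (5.5) is uniform for $\tau\le1$. Using (5.4) and letting $\tau\to0$ gives $P_{W^\perp}e_k=o_P(t)$.

Thus $(e_k-y_k)/t\to0$ in probability. This sequence is bounded in $L^2$, which proves (i).

**Step 4: the limit laws.** The vectors $y_k/\sqrt{\alpha_k}$ are weighted sums of i.i.d. variables. The weights are uniformly small and the covariances converge to $\Gamma$. So the vectors are asymptotically $\mathcal N(0,\Gamma)$, as in [13]. This proves (ii).

Let $a=1$. The quantity in (i) is bounded in $k$ for almost every $c$. Summing it shows that $k^{-1/2}\,\mathbb E\|\sum_{j\le k}(e_j-y_j)\|\to0$, in the same sense as (i). Summation by parts in the linear recursion gives
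$$(A-\gamma^{-1}\mathrm{Id})\,k^{-1/2}\sum_{j\le k}y_j=k^{-1/2}\sum_{j\le k}P_W\xi_j-\gamma^{-1}\sqrt k\,y_{k+1}.$$
By Lindeberg's theorem, the two terms on the right are jointly asymptotically Gaussian, with covariances $\Sigma$ and $\Gamma/\gamma$. Since $\operatorname{tr}\Gamma\le\operatorname{tr}\Sigma/(2\mu-\beta)$, letting $\gamma\to\infty$ proves (iii). ∎

## 6 Conclusion

A general convex function need not have an active manifold, even after a random tilt. It nevertheless has, almost everywhere, the tangent space, curvature and tangential Hessian of one. This is enough for identification to second order, and for the central limit theory of the proximal stochastic gradient method.

Two questions are left open. The first is whether Theorems 4.2 and 5.1 hold almost everywhere when $W\neq N^\perp$. The second is whether Theorem 3.4 extends to maximal monotone operators that are not of the form $\partial f+B$, since the proof of Lemma 3.6 uses the potential.
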